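# The Approximability and Complexity of Scenario Generation for Robust Evacuation Planning with Buses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goerigk, Deghdak and T'Kindt solve a two-stage robust bus evacuation model by scenario generation, and prove that it is NP-hard to find a scenario in which $N$ given schedules all fail. We approximate the least severe such scenario in deterministic polynomial time within a factor $\rho^2$, where $\rho=\ln N+\sqrt{2(\overline B+1)\ln N}+\overline B+3$ and $\overline B$ is the fleet size. The factor is $\rho$ if the demands or the travel times are certain. For $\overline B=o(\log N)$, these ratios are $(1+o(1))\ln^2N$ and $(1+o(1))\ln N$. Both leading constants are optimal unless P = NP, already for a single bus.

We also show that detecting a scenario that cannot be repaired within a given distance is $\Sigma_2^p$-complete, and that the robust problem is $\Sigma_3^p$-complete, with gaps almost linear in the number $R$ of bus loads. This holds for two buses and two uncertain travel times with binary-encoded data, and also for unrestricted fleets with polynomially bounded data. In both cases there are instances on which scenario generation needs $2^{\Omega(\sqrt R)}$ iterations with every worst-case oracle.

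## 1 Introduction

Evacuation plans are drawn up before demands and road conditions are known, so they should be easy to adjust. In [GDT13], this is modeled as a recoverable robust bus scheduling problem, which is solved by adding scenarios one at a time. The central step, called $WC_2$, looks for a scenario in which all schedules computed so far are infeasible. Theorem 6 of [GDT13] states that $WC_2$ is NP-hard, even for certain demands and a certain fleet size. Its proof uses an unbounded number of buses. Theorem 5 of [GDT13] shows that the overall method reaches an optimal solution, and the only iteration bound given is the number of scenarios.

A problem related to $WC_2$ is the evaluation of $K$ policies under constraint uncertainty, which is polynomial for fixed $K$ and strongly NP-hard otherwise [HKW15]. For a single bus and certain demands, $WC_2$ is a covering integer program with multiplicity bounds. Such programs can be approximated within $O(\log N)$ [KY05], and even within $\ln N+O(\log\log N)$ [CHS15, CQ18]. These results do not cover the general case: there, each schedule gives a disjunction of covering constraints, and the uncertainty set bounds a product of two sums.

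Many two-stage and recoverable problems with budgeted uncertainty are now known to be $\Sigma_3^p$-complete, see [GLW22, GW24, GJOW26] and the classification in [PKGH26]. The closest result is that of [GW24], which includes a scheduling problem. It concerns cost uncertainty, and the number of uncertain coefficients grows with the instance. In [KBMO26], a different evacuation model, whose recourse problem is polynomially solvable, is shown to be $\Sigma_2^p$-complete.

**Contributions and overview.** Section 2 recalls the model. In Section 3 we strengthen the NP-hardness of $WC_2$ to matching upper and lower bounds on its approximability for fleets of size $o(\log N)$. The main tool is a rounding lemma for disjunctions of covering constraints, in which the number of alternatives and $\ln N$ enter additively. For certain demands and fleet size, it also gives an approximate worst-case oracle that solves polynomially many recovery problems in expectation.

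In Section 4 we locate the exact oracle and the robust problem in the polynomial hierarchy. Beyond the completeness results above, we obtain hardness with only two uncertain coefficients, an almost linear gap for the recovery distance, and a feasible schedule in every scenario. The same constructions give an unconditional lower bound on the number of iterations. Section 5 lists open questions.

## 2 The Robust Bus Evacuation Problem

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. There are $S$ collection points, $T$ shelters with capacities $u_j$, $R$ rounds and $\overline B$ buses. A *schedule* is a binary vector $x$, where $x_{ijrb}=1$ means that bus $b$ drives from $i$ to $j$ in round $r$. Each bus makes at most one trip per round. The Hamming distance of two schedules is denoted by $\Delta(x,x')$.

A *scenario* $\xi=(l,d,B)$ consists of nonnegative integers: demands $l_i\in[\underline l_i,\overline l_i]$, travel times $d_{ij}\in[\underline d_{ij},\overline d_{ij}]$, and a fleet size $B\in[\underline B,\overline B]$, where $\underline B\ge1$. A parameter is *certain* if its two bounds coincide. The *severity* of a scenario and the uncertainty set are

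$$\sigma(\xi)=\frac{(\sum_i l_i)(\sum_{i,j}d_{ij})}{S\cdot T\cdot B},\qquad \mathcal U=\{\xi:\sigma(\xi)\le C^{\rm exp}\}.$$

A schedule is feasible for $\xi$ with time limit $C$ if at least $l_i$ trips start at each $i$, at most $u_j$ trips end at each $j$, at most $B$ buses are used, and each bus has total travel time at most $C$. Let $\mathcal F(\xi)$ be the set of feasible schedules for the limit $C^{\rm wc}$. The following problems are studied in [GDT13].

- $WC_1$: Given $x$ and $\xi$, solve $\operatorname{rec}(x,\xi)=\min_{x'\in\mathcal F(\xi)}\Delta(x,x')$, where $\min\emptyset=\infty$.
- $WC$: Given $x$, solve $\max_{\xi\in\mathcal U}\operatorname{rec}(x,\xi)$. For a threshold $\Delta_0$, a *worst-case oracle* returns some $\xi\in\mathcal U$ with $\operatorname{rec}(x,\xi)>\Delta_0$, or reports that there is none.
- $RP(\mathcal U)$: Minimize the value of $WC$ over all $x$ that are feasible for a nominal scenario $\hat\xi\in\mathcal U$ with time limit $C^{\rm nom}$.
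- $WC_2$: Given schedules $x^1,\dots,x^N$, find $\xi\in\mathcal U$ with $x^k\notin\mathcal F(\xi)$ for all $k$.

We encode $R$ and $\overline B$ in unary, so that schedules have polynomial size, and all other numbers in binary. The time limits may be assumed to be integers.

**Definition 1.** *A scenario $\xi$, not necessarily in $\mathcal U$, is* blocking *if $x^k\notin\mathcal F(\xi)$ for all $k\in[N]$. Problem Min-$WC_2$ asks for a blocking scenario of minimum severity $\sigma^*$.*

Thus $WC_2$ has a solution exactly when $\sigma^*\le C^{\rm exp}$. An approximation algorithm with ratio $\gamma$ either proves that it has none, or solves it with $C^{\rm exp}$ replaced by $\gamma C^{\rm exp}$. We assume that $(\overline l,\overline d,\underline B)$ is blocking, as otherwise no scenario is.

## 3 Approximate Scenario Generation

### 3.1 Covering with Alternatives

Let $E$ be a finite set with bounds $w\in\mathbb N^E$ and costs $c\in\mathbb N^E$. We consider integer vectors $0\le v\le w$. A *term* $t$ is an inequality $\sum_e a_{te}v_e\ge h_t$ with $a_t\in\mathbb N^E$ and $h_t\in\mathbb Z$. A *clause* is a set of terms, and it is satisfied if at least one of them holds.

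The next proof uses knapsack-cover inequalities and their partial separation [CFLP00, KY05], the disjunctive cut principle [Bal79], rounding with alteration as in [CQ18], and a pessimistic estimator [Rag88]. The additional observation is that a clause with $\beta$ terms lies between two linear inequalities that differ only in their right-hand sides, $1$ and $\beta$.

**Lemma 2.** *Let $N$ clauses with at most $\beta$ terms each be given, all satisfied by $w$, with $\beta$ in unary. For each $k$, let a cheapest vector $v^k$ satisfying clause $k$ be given. Let $\alpha\ge\beta+\sqrt{2\beta\ln N}+\ln N$ be rational. Then one can find in deterministic polynomial time a vector that satisfies all clauses and costs at most $(\alpha+1)\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the minimum cost of such a vector.*

*Proof.* **Step 1: One inequality per clause.** For $F\subseteq E$, set $h_t^F=h_t-\sum_{e\in F}a_{te}w_e$. Call clause $k$ *$F$-open* if $h_t^F>0$ for all its terms. A clause that is not $F$-open is satisfied whenever $v=w$ on $F$. For an $F$-open clause $k$, define

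$$g_{ke}=\max_{t\text{ in clause }k}\ \min\{1,a_{te}/h_t^F\},\qquad G_k^F(v)=\sum_{e\notin F}g_{ke}v_e .$$

For integer $0\le v\le w$, we have:

(i) If $v$ satisfies clause $k$, then $G_k^F(v)\ge1$.

(ii) If $v=w$ on $F$ and $G_k^F(v)\ge\beta$, then $v$ satisfies clause $k$.

For (i), a satisfied term gives $\sum_{e\notin F}(a_{te}/h_t^F)v_e\ge1$. As $v$ is integer, this remains true when the coefficients are truncated at $1$. For (ii), bound the maximum in $g_{ke}$ by the sum over the at most $\beta$ terms. Some term then has $\sum_{e\notin F}(a_{te}/h_t^F)v_e\ge1$, and this term holds.

**Step 2: A fractional point.** Let $F(y)=\{e:\alpha y_e\ge w_e\}$. We compute a rational $y$ with

$$0\le y\le w,\qquad c^\top y\le\mathrm{OPT},\qquad G_k^{F(y)}(y)\ge1\ \text{ for all $F(y)$-open }k. \tag{1}$$

For an integer $K$, let $P_K$ be the polytope given by $0\le y\le w$, $c^\top y\le K$, and $G_k^F(y)\ge1$ for all $F$ and all $F$-open $k$. By (i), it is nonempty for $K\ge\mathrm{OPT}$.

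Given a separation oracle, the ellipsoid method finds a point of such a polytope or proves it empty in oracle-polynomial time [GLS88, Section 6.4]. At each query point $y$, we test only the bounds, the cost constraint, and the at most $N$ inequalities for $F(y)$. If one is violated, we return it. Otherwise we stop and accept $y$. The run therefore yields a point that passes the test, or proves $P_K=\emptyset$.

Bisection on $\{-1,\dots,c^\top w\}$ gives a value $K$ with an accepted point and $P_{K-1}=\emptyset$. Then $K\le\mathrm{OPT}$, and (1) holds. From now on, $F=F(y)$, and we omit the superscript.

**Step 3: An estimator.** For $z\in[0,1]^{E\setminus F}$, let $v(z)_e=w_e$ for $e\in F$, and $v(z)_e=\lfloor\alpha y_e\rfloor+z_e$ otherwise. Then $0\le v(z)\le w$. Let $f$ be the vector of fractional parts of $\alpha y_e$, $e\notin F$. We have $v(f)\le\alpha y$, and $G_k(v(f))=\alpha G_k(y)\ge\alpha$ for open $k$.

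Put $m_k=G_k(v(0))$, and let $I$ be the set of open clauses with $m_k<\beta$. For binary $z$, Step 1 shows that $v(z)$ satisfies all clauses outside $I$. With $\eta=\beta/\alpha\le1$, define for $k\in I$

$$\Phi_k(z)=\eta^{-\beta}\Big(1-(1-\eta)\frac{m_k}{\beta}\Big)^{\beta}\prod_{e\notin F}\big(1-(1-\eta)g_{ke}z_e\big).$$

By convexity, $\eta^s\le1-(1-\eta)s$ for $s\in[0,1]$. Hence $\Phi_k(z)\ge\eta^{G_k(v(z))-\beta}>0$. Together with (ii), this gives

$$\Phi_k(z)\ge1\quad\text{if $z$ is binary and $v(z)$ violates clause $k$.} \tag{2}$$

Write $\alpha/\beta=1+s+s^2/2$ with $s\ge0$. The assumption on $\alpha$ means that $\beta s^2/2\ge\ln N$. Using $1-q\le\exp(-q)$ and $\alpha/\beta\le\exp(s)$, we obtain

$$\Phi_k(f)\le\eta^{-\beta}\exp(-(1-\eta)\alpha)=(\alpha/\beta)^\beta\exp(\beta-\alpha)\le\exp(-\beta s^2/2)\le\frac1N. \tag{3}$$

**Step 4: Rounding.** Let

$$\Psi(z)=c^\top v(z)+\sum_{k\in I}(c^\top v^k)\,\Phi_k(z).$$

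As $c^\top v^k\le\mathrm{OPT}$, (1) and (3) give $\Psi(f)\le(\alpha+1)\mathrm{OPT}$. The function $\Psi$ is affine in each coordinate and can be evaluated exactly in polynomial time. Starting from $f$, we can thus move one coordinate after another to $0$ or $1$ without increasing $\Psi$.

For the resulting $z$, return the componentwise maximum of $v(z)$ and of the vectors $v^k$ of all violated clauses. It satisfies every clause, and by (2) it costs at most $\Psi(z)$. □

**Example 3.** *Suppose that bus 1 is late only if routes 1 and 2 are both delayed, and bus 2 only if routes 3 and 4 are. For binary delays, the clause is "$v_1+v_2\ge2$ or $v_3+v_4\ge2$", and $G^\emptyset(v)=(v_1+v_2+v_3+v_4)/2$. Both $(1,1,0,0)$ and $(1,0,1,0)$ have value $1$, but only the first blocks the schedule. This is why the rounding aims for $\beta$ instead of $1$.*

### 3.2 Matching Upper and Lower Bounds

**Theorem 4.** *Let $\rho=\ln N+\sqrt{2(\overline B+1)\ln N}+\overline B+3$. Min-$WC_2$ can be approximated within $\rho^2$ in deterministic polynomial time. If all demands or all travel times are certain, it can be approximated within $\rho$.*

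*Proof.* Set $\beta=\overline B+1$, and choose a rational $\alpha$ with $\rho-2\le\alpha\le\rho-3/2$. It satisfies the condition of Lemma 2. Write $D=\sum_{i,j}d_{ij}$ and $L=\sum_il_i$, and let $D^*,L^*,B^*$ belong to an optimal scenario.

We try every $B$ for which $(\overline l,\overline d,B)$ is blocking and keep the best result, so we may assume $B=B^*$. Schedules that are infeasible for $(\underline l,\underline d,B)$ remain so for all $l$ and $d$, and we discard them. If none is left, that scenario is optimal.

We first show how to find, for given $p,q\in\mathbb N$, a blocking scenario with

$$pD+qL\le(\alpha+1)(pD^*+qL^*). \tag{4}$$

Use a variable $v_{ij}\in\{0,\dots,\overline d_{ij}-\underline d_{ij}\}$ of unit cost $p$ for each route. Use a binary variable $v'_{i\lambda}$ of cost $q(\lambda-\underline l_i)$ for each $i$ and each integer $\lambda$ with $\underline l_i<\lambda\le\min\{\overline l_i,R\overline B+1\}$. Such a vector defines a scenario: $d_{ij}=\underline d_{ij}+v_{ij}$, and $l_i$ is the largest selected $\lambda$, or $\underline l_i$ if none is selected.

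Let $n_{ki}\ge\underline l_i$ be the number of trips of $x^k$ that start at $i$. Then $x^k$ is infeasible exactly if one of the following $\beta$ terms holds:

$$\sum_{i,j,r}x^k_{ijrb}(\underline d_{ij}+v_{ij})\ge C^{\rm wc}+1\quad(b\in[\overline B]),\qquad\sum_i\sum_{\lambda>n_{ki}}v'_{i\lambda}\ge1 .$$

A cheapest vector for a bus term raises the most frequently driven routes first. A cheapest vector for the last term selects one variable. So the vectors $v^k$ are available, and Lemma 2 applies.

The increase of $pD+qL$ over its value at the lower bounds is at most the cost of the vector. Conversely, the optimal scenario yields a vector that satisfies all clauses and costs at most this increase, because demands need not be raised beyond $R\overline B+1$. This proves (4).

If the demands are certain or $D^*=0$, the choice $(p,q)=(1,0)$ gives severity at most $(\alpha+1)\sigma^*\le\rho\sigma^*$. If the travel times are certain or $L^*=0$, the choice $(0,1)$ does.

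For the remaining case, let $\delta=1/(\alpha+1)$. We also try as $\theta=q/p$ all integer powers of $1+\delta$ between $1/\sum_i\overline l_i$ and $(1+\delta)\sum_{i,j}\overline d_{ij}$. These are polynomially many rationals of polynomial size. One of them satisfies $\theta L^*=\mu D^*$ with $1\le\mu\le1+\delta$. For this choice, (4) yields

$$DL\le\frac{(D+\theta L)^2}{4\theta}\le(\alpha+1)^2\frac{(1+\mu)^2}{4\mu}D^*L^*\le\Big((\alpha+1)^2+\frac14\Big)D^*L^*\le\rho^2D^*L^*.\qquad\square$$

For the lower bounds, we use two known results, valid for every fixed $\varepsilon\in(0,1)$. It is NP-hard to approximate Set Cover on $s$ elements within $(1-\varepsilon)\ln s$ [DS14]. For a monotone formula of size $n$ that is an AND of ORs of ANDs, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{(\log n)^{1-\varepsilon}}$ [DS04]. Encoding a cover by delayed routes is the idea of [GDT13, Theorem 6].

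**Theorem 5.** *Let $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm for Min-$WC_2$ achieves one of the following ratios for all sufficiently large $N$:*

*(a) $(1-\varepsilon)\ln^2N$, for a single bus;*

*(b) $(1-\varepsilon)\ln N$, for a single bus and certain demands, or for a single bus and certain travel times;*

*(c) $2^{(\log N)^{1-\varepsilon}}$, for certain demands and a certain but unrestricted fleet size.*

*Proof.* Let $\mathcal M_1,\dots,\mathcal M_m\subseteq[s]$ be a Set Cover instance with optimum $\tau$. Index both collection points and shelters by $0,\dots,m$. Let $l_i\in\{0,1\}$ and $d_{0j}\in\{0,1\}$ for $i,j\in[m]$, and let all other demands and travel times be $0$. We use one bus, $C^{\rm wc}=1$, and $u_j=R=3m$. Each element $k\in[s]$ gives two schedules.

- The *time schedule* makes the trip $(i,0)$ for every $i\in[m]$, and makes the trip $(0,j)$ twice for every $j$ with $k\in\mathcal M_j$. It is infeasible exactly if $d_{0j}=1$ for some $j$ with $k\in\mathcal M_j$.
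- The *demand schedule* makes the trip $(i,0)$ for every $i\in[m]$ with $k\notin\mathcal M_i$. It is infeasible exactly if $l_i=1$ for some $i$ with $k\in\mathcal M_i$.

A scenario is therefore blocking if and only if both $\{j:d_{0j}=1\}$ and $\{i:l_i=1\}$ are covers. Its severity is proportional to the product of their sizes. With ratio $(1-\varepsilon)\ln^2(2s)$, the smaller cover has size at most $\sqrt{1-\varepsilon}\,\ln(2s)\,\tau\le(1-\varepsilon/3)\ln(s)\,\tau$ for large $s$. This proves (a).

For (b), keep only the time schedules and fix $l_1=\dots=l_m=1$, or keep only the demand schedules and fix $d_{01}=\dots=d_{0m}=1$. The severity is then proportional to the size of one cover.

For (c), consider a formula $\bigwedge_{k\in[N]}\bigvee_b\bigwedge_{j\in A_{kb}}v_j$ with nonempty sets $A_{kb}\subseteq[m]$. Use one collection point with demand $1$, and shelters $0,\dots,m$ of sufficient capacity with travel times $d_0=1$ and $d_j\in\{0,1\}$. Let $R=m$ and $C^{\rm wc}=m-1$, and let $B$ be the largest fan-in of an OR.

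In schedule $k$, bus $b$ visits each shelter of $A_{kb}$ once and shelter $0$ in the other rounds. Surplus buses are idle. Bus $b$ is late exactly if $d_j=1$ for all $j\in A_{kb}$. So blocking scenarios correspond to satisfying assignments, and the severity is proportional to one plus the number of true variables. A ratio $\gamma$ for Min-$WC_2$ thus gives ratio $2\gamma$ for the formula. As $N$ is at most the formula size, [DS04] with $\varepsilon/2$ proves (c). □

Parts (a) and (b) extend to larger fleets by adding idle buses. For $\overline B=o(\log N)$ we have $\rho=(1+o(1))\ln N$, so both ratios of Theorem 4 are asymptotically optimal, including their constants. By (c), the dependence on $\overline B$ cannot be dropped.

### 3.3 An Approximate Worst-Case Oracle

The same rounding applies when the schedules are not listed, but produced by $WC_1$. If demands and fleet size are certain, then $\mathcal U$ consists of the scenarios whose *total delay* $\sum_{i,j}(d_{ij}-\underline d_{ij})$ is at most some $\Gamma\in\mathbb N$.

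**Theorem 6.** *Let demands and fleet size be certain, and let $x$ and $\Delta_0\in\mathbb N$ be given. There is a zero-error randomized algorithm that runs in expected polynomial time with calls to $WC_1$ and does one of the following. Either it concludes that $\operatorname{rec}(x,\xi)\le\Delta_0$ for all $\xi\in\mathcal U$, or it returns a scenario $\xi$ with $\operatorname{rec}(x,\xi)>\Delta_0$ and total delay $O(B+\Delta_0\log(STRB+1))\cdot\Gamma$.*

*Proof.* Take one clause for each schedule within distance $\Delta_0$ of $x$ that meets the demands and capacities. It consists of the $\beta=B$ bus terms above, and all costs are $1$. There are at most $N=(STRB+1)^{\Delta_0}$ clauses. A delay vector satisfies all of them exactly if its scenario has $\operatorname{rec}(x,\xi)>\Delta_0$. Choose an integer $\alpha$ between $2(\beta+\ln4N)$ and $3(\beta+\ln4N)$. It meets the condition of Lemma 2 with $4N$ in place of $N$.

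Run the ellipsoid method on $P_\Gamma$. If $P_\Gamma$ is empty, the first conclusion follows from (i). The bounds and the cost constraint are separated directly. For any point $y$ satisfying them that the method queries or outputs, draw independent $z_e\in\{0,1\}$ with means $f_e$, and proceed as follows.

1. If $v(z)$ has total delay above $2\alpha\Gamma$, draw again.
2. Solve $WC_1$ for the scenario of $v(z)$. If the value exceeds $\Delta_0$, return this scenario.
3. Otherwise we obtain a clause $k$ violated by $v(z)$, which is thus $F(y)$-open. If $G_k(y)<1$, pass this inequality to the ellipsoid method. If not, draw again.

By Markov's inequality, Step 1 rejects with probability at most $1/2$. By (2), (3) and independence, an open clause with $G_k(y)\ge1$ is violated with probability at most $1/(4N)$. So Step 3 rejects with probability at most $1/4$, and each point needs at most four draws in expectation. □

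## 4 Exact Oracles and Robust Schedules

We now turn to $WC$ and $RP$. Consider instances in which $S=1$, demand and fleet size are certain, $R=l_1$, and $\mathcal F(\xi)\ne\emptyset$ for all $\xi\in\mathcal U$. We distinguish two classes of them.

- **Class A:** There are two buses, and only two travel times are uncertain.
- **Class B:** All numbers are polynomially bounded in $R$, all capacities are $1$, and $\overline d_{1j}-\underline d_{1j}\le1$ for all $j$.

**Theorem 7.** *Deciding whether the value of $WC$ exceeds a given threshold is $\Sigma_2^p$-complete. Deciding whether the value of $RP(\mathcal U)$ is at most a given threshold is $\Sigma_3^p$-complete. For every fixed $\varepsilon\in(0,1/2)$ and in each of the classes A and B, both hardness results hold even under the promise that the value is at most $R^\varepsilon$ or at least $R^{1-\varepsilon}$.*

The full model in [GDT13] also allows empty trips, which do not count against shelter capacities. Our constructions use no such trips, and our lower bounds only use that every shelter must be filled. Theorems 7 and 12 therefore hold in that variant as well.

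### 4.1 Simulating Formulas

Let $\psi(X,Y,Z)$ be a CNF formula with at most three literals per clause, and let $|\psi|$ be its number of variables and clauses. We may assume that no clause repeats a variable and that all $Z$-variables occur. Call $\psi$ *total* if for every $Y$ it is satisfied by some $X,Z$.

**Lemma 8.** *Given a total formula $\psi$ and a satisfying assignment $(X^0,Y^0,Z^0)$, it is $\Sigma_3^p$-hard to decide $\exists X\forall Y\exists Z\,\psi(X,Y,Z)$, and $\Pi_2^p$-hard to decide $\forall Y\exists Z\,\psi(X^0,Y,Z)$.*

*Proof.* For CNF formulas $\varphi$, deciding $\exists X'\forall Y'\exists Z'\varphi$ is $\Sigma_3^p$-complete, and the case of empty $X'$ is $\Pi_2^p$-complete [Sto76, Wra76]. Let $X=(X',e)$ and $Y=(Y',f)$. Add the literals $e$ and $f$ to each clause, and add the clause $\neg e\vee\neg f$.

Setting $e=1-f$ satisfies the new formula, so it is total. The choice $e=1$ fails for $f=1$. For $e=0$, the formula is true if $f=1$ and equals $\varphi$ if $f=0$. So the answer is preserved in both cases, if the given assignment has $e=0$ and $f=1$. Finally, split long clauses in the usual way, using new $Z$-variables. □

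**Definition 9.** *An instance with $C^{\rm nom}=C^{\rm wc}$* simulates *$\psi$ with parameters $(\kappa,M)$ if there are scenarios $\xi_Y\in\mathcal U$ with $\hat\xi=\xi_{Y^0}$, and sets $\mathcal C_X$ of schedules, such that:*

*(S1) Any two schedules of one set $\mathcal C_X$ have distance at most $\kappa$.*

*(S2) Each $\xi\in\mathcal U$ has a vector $Y(\xi)$, with $Y(\xi_Y)=Y$, such that every satisfying assignment $(X,Y(\xi),Z)$ can be turned in polynomial time into a schedule in $\mathcal C_X\cap\mathcal F(\xi)$.*

*(S3) Each $x\in\mathcal F(\xi_Y)$ has a* type *$X$, depending only on $x$, for which $\psi(X,Y,\cdot)$ is satisfiable. If $x\in\mathcal C_{X'}$, its type is $X'$. Schedules of different types have distance at least $2M$.*

Both constructions below protect $X$ by many copies, following the blow-up idea of [GLW22, GW24]. Throughout, $n$ is the length of $Y$, and we write $d_j$ for $d_{1j}$.

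### 4.2 Two Buses and Two Uncertain Travel Times

Here a single integer carries the universal quantifier, as in the interval version of Subset Sum from [EW13].

**Lemma 10.** *For total $\psi$ and $M\ge1$, one can construct in time polynomial in $|\psi|$ and $M$ an instance of class A that simulates $\psi$, with $\kappa=O(|\psi|)$ and $M\le R=O(M|\psi|)$.*

*Proof.* Let $\Gamma=2^n-1$. For $t\in\{0,\dots,\Gamma\}$, consider the following equations in bounded integer variables, where $X,Y,Z$ are binary:

- $\sum_i2^{i-1}Y_i=t$;
- for each clause, (sum of its literals) $-\,s-s'=1$, where $s,s'$ are new binary variables and a literal $\neg y$ is read as $1-y$;
- $A_0=0$, and $A_i=MX_i$ for each $X_i$, where all $A_i\in\{0,\dots,M\}$.

Name all variables $v_j\in\{0,\dots,u_j\}$, $j\in[m]$, and write the equations as $E_r(v)=0$ for $r=0,1,\dots$. With $Q=2^n+M+3$, we always have $|E_r(v)|<Q$. Hence the system is equivalent to $\sum_rQ^rE_r(v)=0$, since in that equation the first nonzero $E_r(v)$ would have to be divisible by $Q$.

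This single equation reads $\sum_jp_jv_j=H_0+t$, where $p_j$ and $H_0$ do not depend on $t$. The same divisibility argument, applied to the coefficients of $v_j$, shows $p_j\neq0$. Substitute $n_j=v_j$ if $p_j>0$, and $n_j=u_j-v_j$ otherwise. For a suitable integer $H$, the system becomes

$$\sum_j|p_j|\,n_j=H+t,\qquad n_j\in\{0,\dots,u_j\}. \tag{5}$$

Let $P=\sum_j|p_j|u_j$. As $\psi$ is total, (5) is solvable for every $t$, so $0\le H\le P-\Gamma$.

Shelter $j\in[m]$ gets capacity $u_j$ and travel time $|p_j|$. Two more shelters have capacity $1$ and the positive travel times

$$d_{m+1}=P+1-H-t_1,\qquad d_{m+2}=1+H+t_2,\qquad t_1,t_2\in\{0,\dots,\Gamma\}.$$

Let $l_1=R$ be the total capacity, and let both time limits be $C=P+1$. Choose $C^{\rm exp}$ so that the constraint of $\mathcal U$ reads $d_{m+1}+d_{m+2}\le P+2$, that is, $t_2\le t_1$. Let $Y(\xi)$ be the binary expansion of $t_1$, and let $\xi_Y$ be the corresponding scenario with $t_1=t_2$.

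Number the loads $1,\dots,R$, assign $u_j$ of them to each shelter $j$, and always carry load $r$ in round $r$. A solution of (5) defines a schedule: bus 1 serves shelter $m+1$ and the first $n_j$ loads of each shelter $j\le m$, and bus 2 serves the rest. Let $\mathcal C_X$ contain these schedules for all $t$ and all solutions with the given $X$.

Two schedules in $\mathcal C_X$ differ only in the loads of binary variables, which proves (S1). For $t=t_1$, the buses need times $C$ and $C-t_1+t_2\le C$, which proves (S2). As $\psi$ is total, every scenario has a feasible schedule.

For (S3), let $x\in\mathcal F(\xi_Y)$. All shelters must be filled, which takes total time $2P+2=2C$. So there are no further trips, and each bus needs exactly $C$. As $d_{m+1}+d_{m+2}>C$, the two uncertain shelters are on different buses. The trip counts of the bus that visits shelter $m+1$ therefore solve (5) for $t=t_1$. They encode a satisfying assignment $(X,Y,Z)$, and we let $X$ be the type of $x$.

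Each shelter $A_i$ is served by a single bus. Flipping $X_i$ flips whether shelters $A_i$ and $A_0$ share their bus. So if two types differ in $X_i$, then all $M$ loads of one of these two shelters change bus, which costs at least $2M$. □

### 4.3 Small Numbers and Unit Delays

The next construction encodes $Y$ by pairs of switches as in [GLW22]. It also uses the orientation gadget known from graph balancing [EKS14], and a digit encoding in the style of [GJ79].

**Lemma 11.** *Lemma 10 also holds with class B in place of class A.*

*Proof.* **Step 1: Switches.** Add variables $s_i^0,s_i^1$ for $i\in[n]$ and $g_0,\dots,g_n$. Add the clause $(\neg g_0)$, and for $i\in[n]$ the clauses

$$(\neg g_i\vee g_{i-1}\vee\neg s_i^0),\quad(\neg g_i\vee g_{i-1}\vee\neg s_i^1),\quad(\neg s_i^0\vee\neg Y_i\vee g_n),\quad(\neg s_i^1\vee Y_i\vee g_n).$$

The $2n$ unit clauses $(s_i^0)$ and $(s_i^1)$ are called *switches*. For a set $J$ of at most $n$ switches, let $\psi_J$ be the extended formula together with the switches in $J$. Put $J_Y=\{(s_i^{Y_i}):i\in[n]\}$.

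A satisfying assignment of $\psi_{J_Y}$ has $g_0=\dots=g_n=0$ by induction, so it agrees with $Y$. Conversely, a satisfying assignment $(X,Y,Z)$ of $\psi$ extends to $\psi_{J_Y}$: set $g=0$, and make exactly the variables of $J_Y$ true.

If $J$ is not of the form $J_Y$, it misses both switches of some index $i_0$. Then every satisfying assignment of $\psi$ extends to $\psi_J$: make exactly the variables of $J$ true among the $s$-variables, and set $g_i=1$ exactly for $i\ge i_0$.

Now give each occurrence of a variable, including those in switches, its own copy, using at least two copies per variable. Give each $X_i$ another $M$ copies. Tie the copies of each variable together by a cycle of implications. Afterwards, each literal occurs at most twice.

**Step 2: Orientations.** Build a graph with one vertex for each literal and each clause, including all switches. Join complementary literals by an edge of weight $2$, and each clause to its literals by edges of weight $1$. All degrees are at most $3$.

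A literal vertex has capacity $2$. A clause vertex has capacity one less than its length, except that switches outside $J$ have capacity $1$. An orientation is *admissible* if the weight entering each vertex $\nu$ is at most its capacity $\operatorname{cap}(\nu)$.

In an admissible orientation, call a literal false if its edge of weight $2$ points to it. No other edge can then point to it. Each clause of $\psi_J$ has an outgoing edge, which must end in a true literal. So we obtain a satisfying assignment of $\psi_J$.

Conversely, each satisfying assignment has an admissible *standard orientation*. Here, edges of weight $2$ point to false literals, and an edge of weight $1$ points to its literal exactly if that literal is true.

**Step 3: The instance.** Let $V$ be the vertex set, and number the edges $e=1,\dots,m$. Set

$$Q=2m^4+1,\quad\pi_e=1+Qe+Q^2e^2+Q^3e^3,\quad\Pi_\nu=\sum_{e\ni\nu}\pi_e,\quad W=2\max_\nu\Pi_\nu+1 .$$

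Each edge $e$ gives a *light* shelter with travel time $3\pi_e$ and a *heavy* shelter with travel time $3\pi_e+\operatorname{weight}(e)$. Each vertex $\nu$ gives a shelter with travel time $3(W-\Pi_\nu)+2-\operatorname{cap}(\nu)$. All shelters hold one load. Let $l_1=R=T$ and $B=|V|$, and let both time limits be $3W+2$.

Only the travel times of the switches are uncertain, and each is larger by one if the switch is in $J$. Choose $C^{\rm exp}$ so that the scenarios in $\mathcal U$ are the sets $J$ with $|J|\le n$. All numbers are polynomial in $R=O(M|\psi|)$.

**Step 4: Feasible schedules.** Write each travel time as three times a positive *size*, plus a remainder in $\{0,1,2\}$. The sizes add up to $|V|W$, and a bus can take total size at most $W$. In a feasible schedule, every shelter is therefore visited exactly once, and each bus has total size $W$ and total remainder at most $2$.

Vertex shelters have size above $W/2$, so each bus visits exactly one of them, say $\nu$. The numbers $\pi_e$ of its edge shelters add up to $\Pi_\nu$. No carries occur in base $Q$. Hence the bus visits $\deg\nu\le3$ edge shelters, and their edge numbers have the same first three power sums as the edges at $\nu$. By Newton's identities, the bus visits exactly one shelter of each edge at $\nu$.

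Orient each edge towards the vertex whose bus visits its heavy shelter. The bound on the remainders says precisely that this orientation is admissible. Conversely, an admissible orientation gives a feasible schedule in which bus $\nu$ visits shelter $\nu$, and shelter $j$ is visited in round $j$.

**Step 5: Simulation.** Let $\xi_Y$ be the scenario $J_Y$, and put $Y(\xi)=Y^0$ for all other scenarios. Let $\mathcal C_X$ contain the schedules of all standard orientations, over all $J$, whose assignment extends $X$. Property (S2) follows from Steps 1, 2 and 4, and every scenario has a feasible schedule as $\psi$ is total.

Two schedules in $\mathcal C_X$ differ only on edges at copies of variables outside $X$. There are $O(|\psi|)$ such edges, and reversing one costs $4$. This proves (S1).

Define the type of $x\in\mathcal F(\xi_Y)$ from the assignment of its orientation. If $x$ and $x'$ differ in $X_i$, then at least $M$ disjoint edges of weight $2$ are reversed. Consider one of them, with head $\nu$ in $x$. Its heavy shelter shares a bus with shelter $\nu$ in $x$, but not in $x'$. So one of these two shelters changes its bus, at cost $2$. These pairs of shelters are disjoint, which proves (S3). □

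### 4.4 Consequences for Scenario Generation

*Proof of Theorem 7.* Schedules and scenarios have polynomial size, so membership follows from the definitions.

For hardness, apply Lemma 10 or 11 to a formula from Lemma 8. Let $\gamma\ge2$ be an integer constant with $\kappa\le\gamma|\psi|$ and $R\le\gamma M|\psi|$, and take $M=(\gamma|\psi|)^{\lceil1/\varepsilon\rceil}$. Then $\kappa\le M^\varepsilon\le R^\varepsilon$. Also $R\le MR^\varepsilon$, so $M\ge R^{1-\varepsilon}$.

Call $X$ *good* if $\forall Y\exists Z\,\psi(X,Y,Z)$ holds. If $X$ is good, then by (S2) the set $\mathcal C_X$ meets every $\mathcal F(\xi)$, including $\mathcal F(\hat\xi)$. By (S1), each schedule in $\mathcal C_X\cap\mathcal F(\hat\xi)$ has $WC$ value at most $\kappa$.

If $x\in\mathcal F(\hat\xi)$ has a type $X$ that is not good, choose $Y$ with $\psi(X,Y,\cdot)$ unsatisfiable. By (S3), every schedule in $\mathcal F(\xi_Y)$ has another type, so $\operatorname{rec}(x,\xi_Y)\ge2M$.

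Thus $RP(\mathcal U)$ has value at most $\kappa$ if a good $X$ exists, and at least $2M$ otherwise. For $WC$, use the schedule that (S2) gives for $\hat\xi$ and $(X^0,Y^0,Z^0)$. Its value is at most $\kappa$ if $X^0$ is good, and at least $2M$ otherwise. □

The conclusion of [GDT13] asks whether the generation step can be made to produce only scenarios that cannot be repaired within the current budget. Theorem 7 gives a negative answer in the following sense. Unless $\Sigma_2^p=\mathrm P^{\rm NP}$, no polynomial-time procedure with access to an integer programming solver is a worst-case oracle for arbitrary $x$ and $\Delta_0$. Theorem 6 shows what is possible if the delay budget may be exceeded.

The next bound needs no complexity assumption. Algorithm 1 of [GDT13] starts with $\mathcal U'=\emptyset$, and alternately solves $RP(\mathcal U')$ and adds one scenario from a worst-case oracle. It stops only when $RP(\mathcal U')$ and $RP(\mathcal U)$ have the same value.

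**Theorem 12.** *For every $n\ge1$, each of the classes A and B contains an instance with $R=O(n^2)$ on which Algorithm 1 of [GDT13] adds at least $2^n-1$ scenarios, whichever worst-case oracle is used.*

*Proof.* Express $X\ne Y$ on $n$ bits by the clauses $(\neg Z_i\vee X_i\vee Y_i)$, $(\neg Z_i\vee\neg X_i\vee\neg Y_i)$ and $(Z_1\vee\dots\vee Z_n)$, and split the last one. This formula is total and has size $O(n)$. Simulate it with $M=O(n)$ so large that $2M>\kappa$. No $X$ is good, so $RP(\mathcal U)$ has value at least $2M$.

If $|\mathcal U'|\le2^n-2$, some $X$ differs from $Y(\xi)$ for all $\xi\in\mathcal U'\cup\{\hat\xi\}$. By (S1) and (S2), the value of $RP(\mathcal U')$ is then at most $\kappa$, so the algorithm cannot stop. □

Finally, the restrictions of class A cannot be tightened in the following ways, unless the polynomial hierarchy collapses.

**Proposition 13.** *Let $S=1$, and let demand and fleet size be certain. The decision version of $RP(\mathcal U)$ is in NP if at most one travel time is uncertain. It is in $\Sigma_2^p$ if $B=1$, or if $B$ is fixed and travel times are polynomially bounded.*

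*Proof.* The set $\mathcal F(\xi)$ shrinks as travel times grow. With one uncertain travel time, only its largest value in $\mathcal U$ matters, and two schedules form a certificate.

In the other cases, it suffices to solve $WC_1$ in polynomial time. Let $n_{jb}$ count the trips of bus $b$ to shelter $j$ in $x$. New counts $n'_{jb}$ with at most $R$ trips per bus require distance at least $\sum_{j,b}|n_{jb}-n'_{jb}|$. This is attained by deleting surplus trips and then filling free rounds.

We choose the counts by dynamic programming over the shelters. A state records the distance so far, the number of trips of each bus, and the travel times of the first $B-1$ buses. For each state, we store the least travel time of the last bus. In both cases there are polynomially many states and transitions. □

## 5 Conclusion and Further Research

For fleets of size $o(\log N)$, we determined the approximability of scenario generation up to lower-order terms, assuming P ≠ NP. The threshold is $\ln^2N$ in general, and $\ln N$ if demands or travel times are certain. The exact oracle and the robust problem are complete for the second and third level of the polynomial hierarchy, even with two buses and two uncertain travel times.

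Some questions remain open. For larger fleets, Theorems 4 and 5 leave a gap in the dependence on $\overline B$. We have not classified the robust problem with one bus and several collection points. Finally, our algorithms rely on the ellipsoid method, and it would be useful to test the inequalities of Lemma 2 as cutting planes on real evacuation instances.
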